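\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,booktabs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tq}{\tilde q}
\newcommand{\dtq}{\dot{\tilde q}}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\bproof}{\textit{Proof:} }
\newcommand{\eproof}{\hfill Q.E.D.\par\smallskip}

\title{\LARGE\bf Global distributed formation control of manipulators' end-effectors with unknown dynamics and unknown disturbance frequencies}
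\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies end-effector formation control for fully actuated manipulators under step and sinusoidal disturbances at the joints and at the end-effectors. We construct a smooth, deterministic, time-invariant distributed law that achieves the desired shape from every initial posture within the joint ranges and every initial velocity, whenever the shape is reachable. Each manipulator knows its own analytic kinematics and a bound on the number of disturbance frequencies. The dynamics, frequencies and amplitudes are unknown, no messages are exchanged, and the Jacobians may be singular at the goal. The result covers displacement-based formations on connected graphs, and distance-based formations that are rigid, have nonzero edge lengths and, in three dimensions, are generic. The law combines virtual springs, an adaptive internal model and finitely many restarts, which the manipulators coordinate through their motion. It uses a prescribed initialization and high, but bounded, gains.
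\end{abstract}

\section{INTRODUCTION}

A team of manipulators that is to grasp or carry an object must first bring its end-effectors into a given shape. In a distributed solution, each manipulator uses only its joint measurements and the relative positions of a few other end-effectors.

Wu, Jayawardhana, Garcia de Marina and Xu \cite{Wu2021} posed this problem in the presence of disturbance torques and forces. Their controller consists of virtual springs, joint damping, gravity compensation and internal models. Their main theorem gives local convergence for known parameters, known frequencies and full-rank Jacobians. The distance-based case uses minimal infinitesimal rigidity, and the proof needs a small initial error in the disturbance estimate. Later papers treat uncertain kinematic and dynamic parameters \cite{Wu2023} and underactuated planar arms \cite{Peng2023}, again locally and away from singularities. For a single plant, there are velocity-free task-space regulators for known frequencies \cite{Wu2025} and tracking controllers for unknown frequencies \cite{Lu2019,He2026}. Global or almost global formation results, such as \cite{Tian2013,Chen2017,Zhao2026}, concern point agents that move freely in the plane.

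A global result for manipulators meets two difficulties.

The first is geometric. The bases are fixed and the workspaces need not be convex, so the spring energy can have undesired local minima. The shape may fit into the workspaces in only one way, and at a singular posture. No manipulator knows this placement. A manipulator whose own errors vanish may have to move because a distant one is stuck.

The second concerns the disturbances. An end-effector force reaches the joints through the Jacobian, so its torque is not a sum of sinusoids while the arm moves. Steps also need care: the passive internal model of \cite{Wu2021} does not reject them in general (Remark~\ref{rem-step}).

Our main result, Theorem~\ref{thm}, states that for analytic kinematics and under the graph conditions of Assumption~\ref{as-graph}, the problem is globally solvable if and only if the shape is reachable. The controller uses the same measurements as that of \cite{Wu2021}. It needs no dynamic model, no frequency values, no rank condition and no bound on the disturbance amplitudes. To our knowledge, no earlier end-effector formation law converges from every initial state, even without disturbances. As in \cite{Wu2021}, and unlike \cite{Wu2023}, the kinematics are known.

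The controller has three components. Firstly, virtual springs drive a virtual copy of each arm. Secondly, a local clock accumulates the error and, from time to time, restarts the virtual arm at a new posture. Lastly, an internal model-based loop makes the real arm follow the virtual one. Several ingredients are borrowed. A dense search driven by an error integral goes back to M{\aa}rtensson \cite{Martensson1985}, and \cite{Duffy2013} gives a randomized communication-free search for discrete constraints. Synchronizers \cite{Awerbuch1985} and signalling by motion \cite{Dieudonne2009} come from distributed computing. The inner loop combines funnel feedback \cite{Ilchmann2002} with the adaptive internal model of \cite{Nikiforov1998,Serrani2001}. The new steps are a smooth mechanism that keeps neighboring clocks within a fixed lag (Lemma~\ref{lem-lag}), and a capture argument that tolerates this lag, the disturbances and a degenerate goal (Lemma~\ref{lem-capture}).

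\textit{Notation.} We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_I$ for the $L^2$ norm on a time interval $I$, and $\mathbf 1$ for a vector of ones. A symbol without its agent index denotes the stacked vector or the block diagonal matrix. Convergence to a set means that the distance to it tends to zero. Derivatives of norms are upper right Dini derivatives.

\section{Formulation}

\subsection{Manipulator dynamics and kinematics}

Consider $N\ge2$ fully actuated manipulators
\begin{align}
H_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)&=u_i+d_i,\label{plant}\\
x_i&=h_i(q_i)+x_{i0},\nonumber
\end{align}
with joint positions $q_i\in\R^{n_i}$, end-effector positions $x_i\in\R^m$, $m\in\{2,3\}$, and fixed bases $x_{i0}$. Let $J_i=\partial h_i/\partial q_i$ and write $x=X(q)$. We assume the following properties.
\begin{itemize}
\item[\bf P1] $H_i$, $C_i$, $g_i$ are smooth, and $H_i$ is symmetric and positive definite.
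\item[\bf P2] $C_i$ is linear in $\dot q_i$, and $\dot H_i=C_i+C_i^T$.
\item[\bf P3] $h_i$ is real analytic and not constant.
\end{itemize}
Serial arms with revolute and prismatic joints have analytic kinematics. The controller of arm $i$ knows $h_i$, but not $H_i$, $C_i$ or $g_i$.

The disturbance is
\begin{equation}\label{dist}
d_i=d_{M,i}(t)+J_i^T(q_i)d_{E,i}(t).
\end{equation}
The pair $(d_{M,i},d_{E,i})$ is a constant plus sinusoids with at most $\nu_i$ distinct positive frequencies. Only $\nu_i$ is known.

The joint range of arm $i$ is a compact box $Q_i=\prod_k[\underline q_{ik},\overline q_{ik}]$ with nonempty interior, and $Q=\prod_iQ_i$. For an unlimited revolute joint, $[-\pi,\pi]$ covers all physical positions.

\subsection{Formation graph}

Let $\G$ be a connected undirected graph on $\{1,\dots,N\}$ with edge set $\E$ and neighbor sets $\N_i$. Arm $i$ measures $q_i$, $\dot q_i$ and $z_{ij}=x_i-x_j$ for $j\in\N_i$. A reference configuration $x^*$ defines $z^*_{ij}=x_i^*-x_j^*$ and the desired shape
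\[
\cS=\{x: x_i=Rx_i^*+b\ \ \forall i,\ R\in SO(m),\ b\in\R^m\}.
\]
In the \emph{displacement-based} case the agents share an orientation, only the identity is allowed for $R$, and $e_{ij}=z_{ij}-z^*_{ij}$. In the \emph{distance-based} case each arm uses its own right-handed base frame, and $e_{ij}=|z_{ij}|^2-|z^*_{ij}|^2$. In both cases the spring energy is $V(x)=\frac12\sum_{\{i,j\}\in\E}|e_{ij}|^2$.

The framework $(\G,x^*)$ is \emph{rigid} if every configuration near $x^*$ with the same edge lengths is congruent to $x^*$. It is \emph{globally rigid} if this holds for all configurations, and \emph{generic} if the coordinates of $x^*$ are algebraically independent over $\mathbb Q$.

\subsection{Global end-effector formation control problem}

Let $\cS_W=\cS\cap X(Q)$ be the reachable part of the desired shape. We call $q^*\in Q$ a \emph{desired posture} if $X(q^*)\in\cS$.

\begin{problem}\label{prob}
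Given a margin $\epsilon>0$, find control laws
\begin{equation}\label{form}
\left\{\begin{aligned}
\dot\xi_i&=f_{ci}\big((z_{ij})_{j\in\N_i},q_i,\dot q_i,\xi_i\big)\\
u_i&=h_{ci}\big((z_{ij})_{j\in\N_i},q_i,\dot q_i,\xi_i\big),
\end{aligned}\right.
\end{equation}
smooth on an open domain and with $\xi_i(0)$ computed from the initial measurements of arm $i$, with the following property. For all $q(0)\in Q$, all $\dot q(0)$ and all disturbances \eqref{dist}, the solution exists and is bounded on $[0,\infty)$, it satisfies $\dist(q_i(t),Q_i)<\epsilon$, and
\[
x(t)\to\cS,\qquad q(t)\to Q,\qquad \dot q(t)\to0 .
\]
\end{problem}\smallskip

Since $Q$ is compact and $\cS$ is closed, these limits force $\cS_W\ne\emptyset$ and $x(t)\to\cS_W$. The problem in \cite{Wu2021} asks for $x\to\cS_W$ and $\dot q\to0$ from a neighborhood of $\cS_W$ only.

\begin{remark}\label{rem-step}
Let $d$ be a constant joint torque and put $W(q)=K_PV(X(q))$. With the step model $A_{M,i}=0$, $\Gamma_{M,i}=I$, the design of \cite{Wu2021} is $u=-\nabla W-K_D\dot q+g+\chi$, $\dot\chi=-\dot q$. Since $\chi+q$ is constant,
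\[
H\ddot q+C\dot q+K_D\dot q+\nabla W(q)+q-q_d=0,
\]
where $q_d=q(0)+\chi(0)+d$. LaSalle's principle, applied to $\frac12\dot q^TH\dot q+W+\frac12|q-q_d|^2$, shows that $\nabla W+q-q_d=0$ at every limit point. Hence $e\to0$ is possible only if $W(q_d)=0$. Even with the exact initial estimate $\chi(0)=-d$, convergence fails whenever $e(0)\ne0$. The proof in \cite{Wu2021} divides by the determinant of the internal model matrix, which is zero here.
\end{remark}

\section{Control Design}

Fix a smooth nondecreasing $\sigma:\R\to[0,1]$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$ and equal to one on $[1,\infty)$. All its derivatives vanish at zero, so for each $a\ge1$ there is $c_a$ with
\begin{equation}\label{flat}
\sigma(y)\le c_ay^a,\qquad y\ge0.
\end{equation}

The gains $K_P,K_D,\gamma>0$ are arbitrary. By P3, we can choose postures $q_i^A,q_i^B\in Q_i$ and $\mu>0$, then decrease $\epsilon$ if necessary, and then choose $\lambda_0\ge1$, so that for all $i$
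\begin{equation}\label{design}
\begin{gathered}
|h_i(q_i^A)-h_i(q_i^B)|\ge12\mu,\qquad e^{-\lambda_0}\diam Q_i\le\epsilon,\\
|h_i(y)-h_i(y')|\le\mu\ \text{ if }y'\in Q_i,\ |y-y'|\le2\epsilon .
\end{gathered}
\end{equation}
These conditions do not involve the graph or the bases.

Give each joint a number $\theta_{ik}$ such that $1$ and all the $\theta_{ik}$ are linearly independent over $\mathbb Q$. Square roots of distinct primes will do. For $\ell\ge1$, the $\ell$th \emph{trial posture} has coordinates
\[
p^\ell_{ik}=\underline q_{ik}+(\overline q_{ik}-\underline q_{ik})\big(\ell\theta_{ik}-\lfloor\ell\theta_{ik}\rfloor\big).
\]
By Kronecker's theorem, every tail of $(p^\ell)$ is dense in $Q$.

Arm $i$ has a scalar clock $\vt_i=21\ell_i+\tau_i$, with \emph{round} $\ell_i\in\mathbb Z$ and \emph{phase} $\tau_i\in[0,21)$. Define
\begin{align*}
\lambda_i&=\lambda_0+\vt_i,\\
\alpha_i&=\sigma(3-\tau_i)+\sigma(\tau_i-20),\\
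\beta_i&=\sigma(1-\tau_i)+\sigma(\tau_i-2),\\
\pi_{i,k}&=\lambda_i\sigma'(\tau_i-k),\qquad k\in\{3,5,7,15,16\}.
\end{align*}
These are smooth functions of $\vt_i$. In terms of the phase, $\alpha_i=1$ on $[0,2]$ and $\alpha_i=0$ on $[3,20]$, while $\beta_i=0$ on $[1,2]$ and $\beta_i=1$ on $[3,21)$. The pulse $\pi_{i,k}$ is supported in $[k,k+1]$. Table~\ref{tab} shows the resulting schedule. A passage through the phases $[3,21)$ is called a \emph{restart}.

\begin{table}[ht]
\caption{One round of the controller of arm $i$.}\label{tab}
\centering
\begin{tabular}{ll}
\toprule
Phase & Action\\
\midrule
$[0,3]$ & follow the springs; the clock may stop in $[1,2]$\\
$[3,5]$ & move to $q_i^A$, then hold\\
$[5,7]$ & move to $q_i^B$, then hold\\
$[7,8]$ & move to the next trial posture\\
$[8,20]$ & hold; clear the motion detector in $[15,17]$\\
$[20,21]$ & switch the springs on\\
\bottomrule
\end{tabular}
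\end{table}

\subsection{Formation control using a virtual arm}

The spring force $\widehat e_i=\nabla_{x_i}V(x)$ depends only on the $z_{ij}$, $j\in\N_i$. It drives a virtual posture $r_i\in\R^{n_i}$ through
\begin{equation}\label{virtual}
\left\{\begin{aligned}
\dot r_i&=\alpha_iD_i(r_i)v_i+\pi_{i,3}(q_i^A-r_i)\\
&\quad+\pi_{i,5}(q_i^B-r_i)+\pi_{i,7}(p_i^{\ell_i+1}-r_i)\\
\dot v_i&=-(1+\pi_{i,7})v_i-\alpha_iK_PD_i(r_i)J_i^T(q_i)\widehat e_i ,
\end{aligned}\right.
\end{equation}
where $D_i(r_i)=\diag_k\big((r_{ik}-\underline q_{ik})(\overline q_{ik}-r_{ik})\big)$. This factor keeps $r_i$ in $Q_i$. With $W=K_PV\circ X$, we have $K_PJ_i^T\widehat e_i=\nabla_{q_i}W(q)$. We put $G(r)=D(r)\nabla W(r)$.

\subsection{Coordination of the restarts}

Edge lengths do not distinguish $\cS$ from its flipped copies. We therefore let each arm also check angles and signed areas or volumes, a familiar remedy for this ambiguity \cite{Kwon2022}. Let $Z_i$ and $Z_i^*$ have the columns $z_{ij}$ and $z_{ij}^*$, $j\in\N_i$. In the displacement-based case put $F_i=|Z_i-Z_i^*|^2$. In the distance-based case put
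\[
F_i=|Z_i^TZ_i-Z_i^{*T}Z_i^*|^2+\sum_{\mathcal I}(\det Z_{i,\mathcal I}-\det Z^*_{i,\mathcal I})^2,
\]
where $\mathcal I$ runs over the sets of $m$ columns. Let $F(x)=\sum_iF_i$. Then $F=0$ on $\cS$, and $F=0$ implies $V=0$.

Arm $i$ can compute $y_{ij}=h_i(q_i)-z_{ij}=x_j-x_{i0}$. It detects the motion of its neighbors with filters $w_{ij}$ and a scalar flag $f_i$:
\begin{equation}\label{detector}
\left\{\begin{aligned}
\dot w_{ij}&=(1+\pi_{i,15})\delta_{ij},\qquad \delta_{ij}=y_{ij}-w_{ij}\\
\dot f_i&=(1-f_i)\sum_{j\in\N_i}\phi\big(|\delta_{ij}|^2/\mu^2\big)-\pi_{i,16}f_i .
\end{aligned}\right.
\end{equation}
Here $\phi(y)=y\,\sigma(y-1)$, so that $\phi=0$ on $[0,1]$ and $\phi(y)\ge\max\{0,y-2\}$. With $\tq_i=q_i-r_i$, the clock obeys
\begin{equation}\label{clock}
\begin{aligned}
\dot\vt_i&=\sigma\big(\beta_i+\sigma(3f_i-1)+\gamma\Phi_i\big),\\
\Phi_i&=F_i+|\dot q_i|^2+|\tq_i|^2 .
\end{aligned}
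\end{equation}
Thus $\sigma(\gamma\Phi_i)\le\dot\vt_i\le1$. The rate is exactly one during a restart, and also whenever $f_i\ge2/3$. In particular, the time integral of a pulse is at least the value of $\lambda_i$ at its beginning.

\subsection{Disturbance rejection}

Let $M_i=-\diag(1,\dots,2\nu_i+1)$. The internal model has a matrix state $\chi_i\in\R^{(2\nu_i+1)\times n_i}$ and a parameter estimate $\hat\psi_i\in\R^{2\nu_i+1}$. A further scalar state $\kappa_i$ is constant. Put
\[
s_i=\dtq_i+\kappa_i\tq_i,\qquad
K_i=\frac{K_D\lambda_i^4}{1-|s_i|^2/(\kappa_i\epsilon)^2},
\]
where $\dot r_i$ is given by \eqref{virtual}. On the domain $|s_i|<\kappa_i\epsilon$, set
\begin{equation}\label{inner}
\left\{\begin{aligned}
u_i&=\chi_i^T\hat\psi_i-K_is_i\\
\dot\chi_i&=M_i\chi_i+\mathbf 1u_i^T,\qquad \dot\kappa_i=0\\
\dot{\hat\psi}_i&=-\chi_is_i-\sigma(|\hat\psi_i|^2-\lambda_i^2)(1+|\chi_is_i|^2)\hat\psi_i .
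\end{aligned}\right.
\end{equation}
All controllers start at $t=0$ from
\begin{equation}\label{init}
\begin{gathered}
r_i=q_i(0),\quad w_{ij}=y_{ij}(0),\quad \vt_i=1,\\
\kappa_i=1+|\dot q_i(0)|^2/\epsilon^2,
\end{gathered}
\end{equation}
with $v_i$, $f_i$, $\chi_i$, $\hat\psi_i$ equal to zero. Then $|s_i(0)|=|\dot q_i(0)|\le\kappa_i\epsilon/2$.

We now derive the error equations, omitting the index $i$. The torque that holds the arm at a posture $q$ is
\[
u^\circ(t,q)=g(q)-d_M(t)-J^T(q)d_E(t).
\]
Let $\omega_1,\dots,\omega_\nu$ be the frequencies, padded with zeros, and let $P(z)=z\prod_k(z^2+\omega_k^2)$. Then $P(\partial_t)u^\circ=0$. Since $(M,\mathbf 1)$ is controllable, there is a unique $\psi$ for which $A=M+\mathbf 1\psi^T$ has characteristic polynomial $P$. An eigenvector of $A$ annihilated by $\psi^T$ would be an eigenvector of $M$ with an eigenvalue on the imaginary axis. So the observability matrix $\mathcal O$ of $(\psi^T,A)$ is invertible. Define
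\[
\chi^\circ(t,q)=\mathcal O^{-1}\col\big(u^{\circ T},\partial_tu^{\circ T},\dots,\partial_t^{2\nu}u^{\circ T}\big).
\]
Because $\mathcal OA\mathcal O^{-1}$ is the companion matrix of $P$,
\[
u^\circ=\chi^{\circ T}\psi,\qquad
\partial_t\chi^\circ=M\chi^\circ+\mathbf 1u^{\circ T}.
\]
Let $\tilde\psi=\hat\psi-\psi$ and $\zeta=\chi-\chi^\circ(t,q)-\mathbf 1(H\dot q)^T$. By P2, $\frac{d}{dt}(H\dot q)=u-u^\circ+C^T\dot q$. Hence
\begin{align}
\dot\zeta&=M\zeta+M\mathbf 1(H\dot q)^T-\partial_q\chi^\circ[\dot q]-\mathbf 1(C^T\dot q)^T,\label{zeta}\\
H\dot s&+Cs=-Ks+\chi^T\tilde\psi+\Delta,\label{s}
\end{align}
where
\[
\Delta=\zeta^T\psi+(\mathbf 1^T\psi)H\dot q-H(\ddot r-\kappa\dtq)-C(\dot r-\kappa\tq).
\]
The input does not appear in \eqref{zeta}. Gravity and the disturbances enter it only through a term proportional to $\dot q$.

\section{Main Result}

Equations \eqref{virtual}--\eqref{inner} form a smooth time-invariant law of the form \eqref{form}. In the distance-based case, the torque is unchanged if arm $i$ expresses $h_i$, $z_{ij}$ and $w_{ij}$ in its own frame. We need one assumption on the formation.

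\begin{assumption}\label{as-graph}
In the distance-based case, $(\G,x^*)$ is rigid and $z_{ij}^*\ne0$ on every edge. If $m=3$, it is also generic. In the displacement-based case, nothing beyond connectivity is assumed.
\end{assumption}\smallskip

We say that the \emph{data have size at most $B$} if $q(0)\in Q$ and $B$ bounds $|\dot q(0)|$ and all constant terms, amplitudes and frequencies of the disturbances. The controller does not know $B$.

\begin{theorem}\label{thm}
Consider the manipulators \eqref{plant} with P1--P3 and disturbances \eqref{dist}, on a connected graph satisfying Assumption~\ref{as-graph}. Problem~\ref{prob} is solvable if and only if $\cS_W\neq\emptyset$. If $\cS_W\ne\emptyset$, the law \eqref{virtual}--\eqref{init} with parameters \eqref{design} has the following properties.
\begin{itemize}
\item[(i)] For every $q(0)\in Q$, every $\dot q(0)$ and every disturbance, all states, gains $K_i$ and torques are bounded on $[0,\infty)$, and $\dist(q_i(t),Q_i)<\epsilon$. Moreover, $x(t)\to\cS_W$, $q(t)\to Q$ and $\dot q(t)\to0$.
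\item[(ii)] For all $B,\delta>0$, the number of restarts and the measure of $\{t:\dist(x(t),\cS_W)+|\dot q(t)|\ge\delta\}$ are bounded uniformly over data of size at most $B$.
\item[(iii)] For every $B$ there are $\eta_0,c>0$, independent of $\lambda_0$, such that the following holds for data of size at most $B$. If
\[
\eta:=|q(0)-q^*|+|\dot q(0)|+1/\lambda_0\le\eta_0
\]
for some desired posture $q^*$, then no restart occurs, and $|e(t)|+|\dot q(t)|\le c\eta$ for all $t\ge0$.
\end{itemize}
\end{theorem}\smallskip

The proof uses five lemmas. Fix $B$ and suppose $\cS_W\ne\emptyset$. From now on, $c$ denotes positive constants that may change from line to line. They may depend on $B$, the plant, the formation and the design parameters other than $\lambda_0$. They do not depend on $\lambda_0$, the round, the time or the particular data. The same applies to all thresholds below.

The first lemma replaces the rank conditions. We use two results of {\L}ojasiewicz \cite[Prop.~6.8, Thm.~6.4]{BM1988}.
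\begin{itemize}
\item[\bf L1] If $\varphi$ is analytic near $y_0$, then $|\varphi(y)-\varphi(y_0)|^{\theta}\le c|\nabla\varphi(y)|$ near $y_0$, for some $\theta\in(0,1)$ and $c>0$. Consequently $\varphi$ takes finitely many values at the critical points in any compact subset of its domain.
\item[\bf L2] If $\varphi_1,\varphi_2$ are analytic near a compact semianalytic set, and $\varphi_2=0$ implies $\varphi_1=0$ on that set, then $|\varphi_1|^a\le c|\varphi_2|$ on it, for some $a,c>0$.
\end{itemize}

\begin{lemma}\label{lem-geom}
(a) $F(x)=0$ if and only if $x\in\cS$.

(b) There are $W_0,\delta_0>0$ and $a\ge2$ such that, on
\[
\cK=\{r\in Q: W(r)\le W_0,\ \dist(X(r),\cS)\le\delta_0\},
\]
we have $\dist(X(r),\cS)<\delta_0$, every zero of $W$ is a desired posture, and
\begin{equation}\label{loj}
F(X(r))^a\le c|G(r)|^2 .
\end{equation}
\end{lemma}\smallskip

\bproof
(a) The displacement-based case follows from connectivity. In the distance-based case, $F_i=0$ gives $Z_i=R_iZ_i^*$ with $R_i$ orthogonal. The determinant terms force $\det R_i=1$ if $Z_i^*$ has rank $m$, and otherwise $R_i$ can be so chosen. If $m=2$, then $R_iz_{ij}^*=R_jz^*_{ij}\neq0$ gives $R_i=R_j$ on every edge, so $x\in\cS$.

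Let $m=3$. For $N\le3$ the graph is complete and the claim is immediate, so let $N\ge4$. A generic framework is rigid if and only if it is infinitesimally rigid \cite{AR1978}. In particular, all degrees are at least three. Let $\G^2$ join the vertices at distance at most two in $\G$. An infinitesimal motion of $\G^2-i$ agrees on the clique $\N_i$ with a trivial motion. Extending it to $i$ by that trivial motion gives an infinitesimal motion of $\G$, which must be trivial. So $\G^2-i$ is rigid for every $i$. All generic frameworks of a graph with this property are globally rigid \cite[Thms.~1.1 and 4.3]{Tanigawa2015}. Since $F=0$ fixes the edge lengths of $\G^2$, we get $x_i=Rx_i^*+b$ with $R$ orthogonal. As $Z_1^*$ has rank three, $R=R_1\in SO(3)$.

(b) There is $\delta_0>0$ such that $V(x)=0$ and $\dist(x,\cS)\le\delta_0$ imply $x\in\cS$. This is clear in the displacement-based case. In the distance-based case it holds near $x^*$ by rigidity, because the mirror image of $\cS$ is a closed set that equals $\cS$ or is disjoint from it. It then holds along $\cS$ by invariance under rigid motions.

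Thus $W>0$ on the compact set of $r\in Q$ with $\dist(X(r),\cS)=\delta_0$. Take $W_0>0$ below all values of $W$ on that set. If $r\in Q$ and $G(r)=0$, then $r$ is a critical point of $W$ restricted to the affine hull of the smallest face of $Q$ containing $r$. By L1, $W$ takes finitely many values at such points. Decrease $W_0$ below the positive ones. On $\cK$, $G=0$ now implies $W=0$, hence $X(r)\in\cS$ and $F=0$. The set $\cK$ is compact, and it is semianalytic because $\cS$ is semialgebraic. So L2 gives \eqref{loj}. We may take $a\ge2$ because $F\circ X$ is bounded on $\cK$.
\eproof

The next two lemmas concern the inner loop. Put
\[
\varrho_\ell=\frac{1+\lambda_0|\dot q(0)|}{\lambda_0+\ell}.
\]

\begin{lemma}\label{lem-apriori}
The solution exists for all $t\ge0$. It satisfies $r_i\in Q_i$, $|\tq_i|<\epsilon$, $f_i\in[0,1]$, $|v_i|+|\delta_{ij}|\le c$, and
\begin{equation}\label{sup}
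|\tq_i|+|\dtq_i|\le c\varrho_\ell\quad\text{whenever }\vt_i\ge\ell .
\end{equation}
If the clocks are bounded, so are all states, $K_i$, $u_i$ and $\ddot q_i$.
\end{lemma}\smallskip

\bproof
We work on the maximal interval of existence and omit $i$. On the boundary of $Q$, the field $\dot r$ is tangent or points inward, so $r\in Q$. From $\dtq=-\kappa\tq+s$, $\tq(0)=0$ and $|s|<\kappa\epsilon$ we get $|\tq|<\epsilon$ and $|\dtq|\le c$. All postures therefore lie in a fixed compact set. The bounds on $v$, $\delta_{ij}$ and $f$ follow from \eqref{virtual} and \eqref{detector}.

Since $\lambda\ge1$ and $0\le\dot\lambda\le1$, \eqref{virtual} gives $|\dot r|+|\dot q|\le c\lambda$ and $|\ddot r|\le c\lambda^2$. Both $\psi$ and $\mathcal O^{-1}$ are continuous in $(\omega_k)\in[0,B]^\nu$, so $\psi$, $\chi^\circ$ and $\partial_q\chi^\circ$ are bounded by $c$. By \eqref{zeta},
\begin{equation}\label{zeta2}
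\tfrac{d}{dt}|\zeta|\le-|\zeta|+c(|\dot q|+|\dot q|^2).
\end{equation}
As $\lambda$ is nondecreasing, $|\zeta|+|\chi|\le c\lambda^2$. By \eqref{inner}, $|\hat\psi|$ decreases whenever $|\hat\psi|^2\ge\lambda^2+1$, so $|\hat\psi|\le2\lambda$. Multiplying \eqref{s} by $s^TH^{-1}$ now gives, for some $c_0>0$,
\begin{equation}\label{s2}
\tfrac{d}{dt}|s|\le-c_0K|s|+c\lambda^3 .
\end{equation}
On any interval on which $\lambda$ is bounded, the right side is negative for $|s|$ close to $\kappa\epsilon$. There the solution stays in a compact subset of the domain of the law. This proves the last claim. It also proves global existence, since $\vt\le1+t$.

Finally, \eqref{s2} and $K\ge K_D\lambda^4$ give
\begin{align*}
\tfrac{d}{dt}(\lambda|s|)&\le\lambda^4(c-c_0K_D\lambda|s|),\\
\tfrac{d}{dt}(\lambda|\tq|)&\le\epsilon-\lambda|\tq|+\lambda|s| .
\end{align*}
Hence $\lambda(|s|+|\tq|)\le c(1+\lambda_0|\dot q(0)|)$, which implies \eqref{sup}.
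\eproof

\begin{lemma}\label{lem-gain}
There is $L_0$ with the following property. If $\lambda_0+\ell\ge L_0$ and $\vt_i\in[21\ell,21\ell+2]$ on a compact interval $I$, then, whatever the length of $I$,
\[
\|\tq_i\|_I+\|\dtq_i\|_I\le c\varrho_\ell\big(1+\|v_i\|_I+\|\dot v_i\|_I\big).
\]
\end{lemma}\smallskip

\bproof
Omit $i$, and put $L=\lambda_0+\ell$ and $Y=\|v\|_I+\|\dot v\|_I$. On $I$ we have $L\le\lambda\le21L$ and $\dot r=D(r)v$. Thus
\begin{gather*}
|\dot r|+|\ddot r|\le c(|v|+|\dot v|),\\
|\dot q|\le c,\qquad |\dot q|\le c(|v|+|\tq|+|s|).
\end{gather*}
From $\dtq=-\kappa\tq+s$, $\kappa\ge1$ and \eqref{sup},
\begin{equation}\label{qs}
\|\tq\|_I+\|\dtq\|_I\le c(\varrho_\ell+\|s\|_I).
\end{equation}
Likewise, \eqref{zeta2} gives $\|\zeta\|_I\le c(L^2+\|\dot q\|_I)$. Since $\varrho_\ell\le1+B$, it follows that $\|\Delta\|_I\le c(L^2+\|s\|_I+Y)$.

Take $L_0$ above the uniform bound on $|\psi|$. The second term of $\dot{\hat\psi}$ is nonzero only if $|\hat\psi|>\lambda\ge|\psi|$, and then $\tilde\psi^T\hat\psi\ge0$. By P2 and \eqref{s}, the storage function $U=\frac12s^THs+\frac12|\tilde\psi|^2$ satisfies
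\[
\dot U\le-K_DL^4|s|^2+s^T\Delta,\qquad 0\le U\le cL^2 .
\]
Integration over $I$ yields
\[
L^4\|s\|_I^2\le cL^2+c\|s\|_I(L^2+\|s\|_I+Y).
\]
For $L_0$ large, Young's inequality gives
\[
\|s\|_I\le c/L+c(L^2+Y)/L^4\le c(1+Y)/L .
\]
Now use $1/L\le\varrho_\ell$ and \eqref{qs}.
\eproof

We next show that the gesture from $q_i^A$ to $q_i^B$ synchronizes the clocks. False alarms do no harm here, because no clock can run faster than at unit rate.

\begin{lemma}\label{lem-lag}
For every edge $\{i,j\}$ and all $t\ge0$, $|\vt_i(t)-\vt_j(t)|\le7$.
\end{lemma}\smallskip

\bproof
The clocks agree at $t=0$. Suppose that $\vt_i-\vt_j$ takes some value in $(7,8)$, for the first time at $t''$. Let $t'<t''$ be the last earlier time at which it equals $7$. We show that $\dot\vt_j(t)=1$ for all $t\in(t',t'')$. Since $\dot\vt_i\le1$, this is a contradiction.

The claim is clear if $\tau_j(t)\ge3$. Otherwise $\vt_j(t)\in[21\ell,21\ell+3)$ for some $\ell$, and $\vt_i(t)\ge21\ell+7$. So there is $t_0\le t-3$ with $\vt_i(t_0)=21\ell+4$. As $t_0<t''$, we have $\vt_j(t_0)>21\ell-4$. Hence $\pi_{j,15}=\pi_{j,16}=0$ on $[t_0,t]$.

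By \eqref{design} and \eqref{virtual}, $|r_i-q_i^A|\le\epsilon$ on $[t_0,t_0+1]$ and $|r_i-q_i^B|\le\epsilon$ on $[t_0+2,t_0+3]$. We also have $|\tq_i|<\epsilon$ and $\dot w_{ji}=\delta_{ji}$. So for $\rho\in[t_0,t_0+1]$,
\begin{align*}
10\mu&\le|y_{ji}(\rho+2)-y_{ji}(\rho)|\\
&\le|\delta_{ji}(\rho+2)|+|\delta_{ji}(\rho)|+\int_{t_0}^{t_0+3}|\delta_{ji}| .
\end{align*}
Integrating over $\rho$ gives $\int_{t_0}^{t_0+3}|\delta_{ji}|\ge5\mu$. By the Cauchy--Schwarz inequality,
\[
\int_{t_0}^{t_0+3}\phi\big(|\delta_{ji}|^2/\mu^2\big)\ge\frac{25}{3}-6>2 .
\]
By \eqref{detector}, $1-f_j(t)\le e^{-2}<1/3$, and so $\dot\vt_j(t)=1$.
\eproof

The last lemma says that a late round with a good trial posture is never completed. To include the first round, put $p^0=q(0)$.

\begin{lemma}\label{lem-capture}
There is $\eta_0>0$ with the following property. If $q^*$ is a desired posture, $\ell\ge0$ and
\[
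\eta:=|p^\ell-q^*|+\varrho_\ell\le\eta_0,
\]
then $\vt_i(t)<21\ell+2$ for all $i$ and $t$. If $\ell=0$, then also $r(t)\in\cK$ and $|e(t)|+|\dot q(t)|\le c\eta$ for all $t$.
\end{lemma}\smallskip

\bproof
Put $L=\lambda_0+\ell$, so that $e^{-L}\le1/L\le\eta$. We start with $\eta_0=\min\{1,1/L_0\}$ and decrease it finitely many times. Suppose that some clock reaches $21\ell+2$, for the first time at $T_2<\infty$. Assume first that $\ell\ge1$.

\emph{Step 1: all arms arrive near $q^*$.}
Call arm $i$ \emph{ready} once $\vt_i\ge21\ell-13$, that is, once it has completed its move to $p_i^\ell$. At the instant it becomes ready,
\[
|r_i-q_i^*|+|v_i|\le|p_i^\ell-q_i^*|+ce^{-L}\le c\eta .
\]
From then until $T_2$, the pulses in \eqref{virtual} vanish, and \eqref{sup} gives $|\tq_i|+|\dtq_i|\le c\eta$.

Let $T_0$ be the first time at which an arm is ready. That arm reaches $21\ell$ at time $T_0+13$. When an arm reaches $21\ell$, its neighbors are at $21\ell-7$ or beyond by Lemma~\ref{lem-lag}, so they reach $21\ell$ within $7$ time units. By connectivity, all clocks reach $21\ell$ by $T_0+13+7N$. Put $T_1=\min\{T_2,T_0+13+7N\}$.

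Let $\Sigma(t)$ be the sum of $|r_i-q_i^*|+|v_i|$ over the ready arms. If a ready arm has $\alpha_i\ne0$, then $\vt_i>21\ell-1$, so all its neighbors are ready. The gradient $\nabla_{q_i}W$ depends only on the postures of arm $i$ and its neighbors, and it vanishes at $q^*$. Hence $|\alpha_i\nabla_{q_i}W(q)|\le c(\Sigma+\eta)$ for every ready arm. By \eqref{virtual},
\[
\Sigma(t)\le c\eta+c\int_{T_0}^t(\Sigma+\eta),\qquad t\in[T_0,T_1].
\]
Since $T_1-T_0\le13+7N$, Gronwall's inequality gives
\begin{equation}\label{arrive}
\Sigma\le c\eta\quad\text{on }[T_0,T_1].
\end{equation}

\emph{Step 2: the remaining error has a small integral.}
Suppose that $T_1<T_2$, and let $I=[T_1,T_2]$. On $I$ all clocks lie in $[21\ell,21\ell+2]$, so
\[
\dot r=D(r)v,\qquad|\dot v+v+G(r)|\le c|\tq| .
\]
Since $W$ is a sum of squares of smooth functions, $|G|^2\le cW$ on $Q$. So for small fixed $\varepsilon_1>0$, the function
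\[
\mathcal L=W(r)+\tfrac12|v|^2+\varepsilon_1v^TG(r)
\]
lies between two positive multiples of $W(r)+|v|^2$. Using $\frac{d}{dt}W(r)=G^Tv$ and $|\frac{d}{dt}G(r)|\le c|v|$, we find
\begin{align*}
\dot{\mathcal L}\le{}&-(1-c\varepsilon_1)|v|^2-\varepsilon_1|G|^2+\varepsilon_1|v||G|\\
&+c|\tq|(|v|+|G|).
\end{align*}
By \eqref{arrive}, $\mathcal L(T_1)\le c\eta^2$. For small $\varepsilon_1$, Young's inequality and integration give
\begin{multline}\label{energy}
\sup_I\big(W(r)+|v|^2\big)+\|v\|_I^2+\|\dot v\|_I^2+\|G\|_I^2\\
\le c(\eta^2+\|\tq\|_I^2).
\end{multline}
Lemma~\ref{lem-gain} then yields $\|\tq\|_I+\|\dtq\|_I\le c\eta(1+\|\tq\|_I)$. These norms are finite because $I$ is compact. For small $\eta_0$ we conclude that $\|\tq\|_I+\|\dtq\|_I\le c\eta$. The left side of \eqref{energy} is therefore at most $c\eta^2$.

For small $\eta_0$, we now have $r(T_1)\in\cK$ and $W(r)\le W_0$ on $I$. By Lemma~\ref{lem-geom}(b), $\dist(X(r),\cS)$ cannot reach $\delta_0$, so $r\in\cK$ on $I$. We have $F(X(q))\le F(X(r))+c|\tq|$ and $|\dot q|\le c|v|+|\dtq|$, and all these quantities are bounded by $c$. Thus \eqref{flat} and \eqref{loj} give
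\[
\sigma(\gamma\Phi_i)\le c\Phi_i^a\le c\big(|G|^2+|v|^2+|\tq|^2+|\dtq|^2\big),
\]
and consequently
\begin{equation}\label{budget}
\int_{T_1}^{T_2}\sigma(\gamma\Phi_i)\le c\eta^2 .
\end{equation}
This bound is trivial if $T_1=T_2$.

\emph{Step 3: the flag stays down.}
By \eqref{arrive} and Step 2, every ready arm $j$ has $|v_j|\le c\eta$, and hence $|\dot x_j|\le c\eta$, until $T_2$. Let $i$ be an arm with $\vt_i(T_2)=21\ell+2$. Its pulse $\pi_{i,15}$ begins at $\vt_i=21\ell-6$. At that time all its neighbors are ready, by Lemma~\ref{lem-lag}. Since
\[
\dot\delta_{ij}=\dot x_j-(1+\pi_{i,15})\delta_{ij},
\]
we have $|\delta_{ij}|\le ce^{-L}+c\eta\le\mu$ from the end of this pulse until $T_2$, if $\eta_0$ is small. The sum in \eqref{detector} vanishes during that time. From the end of the next pulse $\pi_{i,16}$ until $T_2$, it follows that $f_i\le e^{-L}\le1/3$.

\emph{Step 4: conclusion.}
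While $\vt_i$ goes from $21\ell+1$ to $21\ell+2$, we therefore have $\dot\vt_i=\sigma(\gamma\Phi_i)$, and all neighbors of $i$ are ready. The part of this passage before $T_1$ lasts at most $13+7N$, and on it $\Phi_i\le c\eta^2$ by \eqref{arrive}. The rest is covered by \eqref{budget}. Hence $1\le c\eta^2$, which is false for small $\eta_0$.

If $\ell=0$, take $T_0=T_1=0$ and regard all arms as ready. Then \eqref{arrive} holds by \eqref{init}, and Step 2 is unchanged. In Step 3, $\delta_{ij}(0)=0$ and $f_i(0)=0$ give $f_i=0$ on $[0,T_2]$. Step 4 gives the same contradiction. So all clocks stay below $2$, and Step 2 applies on every interval $[0,T]$. Together with \eqref{sup}, this proves the last claim.
\eproof

\textit{Proof of Theorem~\ref{thm}:}
Necessity was noted after Problem~\ref{prob}. Let $q^*$ be a desired posture and fix $B$. Every tail of $(p^\ell)$ is dense in $Q$, so there is $\ell\ge1$ with
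\[
|p^\ell-q^*|+\frac{1+\lambda_0B}{\lambda_0+\ell}\le\eta_0 .
\]
By Lemma~\ref{lem-capture}, all clocks stay below $21\ell+2$ for all data of size at most $B$. Each arm thus restarts at most $\ell$ times, and Lemma~\ref{lem-apriori} gives the bounds in (i). By \eqref{clock},
\begin{equation}\label{total}
\int_0^\infty\sigma(\gamma\Phi_i)\,dt\le21\ell+1 .
\end{equation}
The integrand has a bounded derivative, so Barbalat's lemma gives $\Phi_i\to0$. Hence $\dot q\to0$ and $\tq\to0$, and every limit point of $q$ lies in $Q$ and satisfies $F(X(q))=0$. By Lemma~\ref{lem-geom}(a), $x\to\cS_W$. Since $B$ is arbitrary, (i) follows.

By compactness and Lemma~\ref{lem-geom}(a), for each $\delta>0$ there is $\delta'>0$ such that $\dist(x,\cS_W)+|\dot q|\ge\delta$ implies $\max_i\Phi_i\ge\delta'$. By \eqref{total}, the measure in (ii) is at most $N(21\ell+1)/\sigma(\gamma\delta')$. Part (iii) is the case $\ell=0$ of Lemma~\ref{lem-capture}.
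\eproof

\begin{remark}
Genericity is used only in Lemma~\ref{lem-geom}(a). For a rigid nongeneric framework in $\R^3$ with $\cS_W\ne\emptyset$, parts (i) and (ii) hold with $\cS_W$ replaced by $\{F=0\}\cap X(Q)$. All edge errors still tend to zero. Part (iii) holds as stated, and in that situation $x\to\cS_W$, because $r$ stays in $\cK$.
\end{remark}

\begin{remark}
Theorem~\ref{thm} settles solvability, not efficiency. The search is exhaustive, and the bound in (ii) is not explicit. It may be exponential in the number of joints. The gains grow with each restart, so no torque limit is guaranteed in advance. As in \cite{Wu2021}, the measurements are exact, collisions are not modeled, and convergence is to the set $\cS_W$, with no rate claimed.
\end{remark}

\section{EXAMPLE}

We illustrate the hypotheses analytically; no numerical simulation is reported. Take the four planar two-link arms of \cite{Wu2021}, with links of length $1.5$, and let $Q_i=[-\pi,\pi]^2$. Each workspace is a disc of radius $3$. The desired shape is a square of side $0.4$, and $\G$ consists of its sides and one diagonal. Assumption~\ref{as-graph} holds.

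In \cite{Wu2021} the bases are $(0,0)$, $(5,0)$, $(5,3)$ and $(0,3)$. For the axis-parallel square centered at $(2.5,1.5)$, each corner is at distance $\sqrt{2.3^2+1.3^2}<3$ from its base. So $\cS_W\ne\emptyset$, and Theorem~\ref{thm} gives convergence from all initial states. These include the mirror-image squares, where the spring forces vanish.

Now let $x_i^*=\rho\,\mathbf n_i$, where $\rho=0.2\sqrt2$ and the $\mathbf n_i$ are the four diagonal unit vectors. Move the bases to $x_{i0}=(\rho+3)\mathbf n_i$. If the square is rotated by $\varphi$ and translated by $b$, then
\[
\frac14\sum_{i=1}^4|x_i-x_{i0}|^2=9+|b|^2+2\rho(\rho+3)(1-\cos\varphi).
\]
Hence $\cS_W=\{x^*\}$, and all four arms are fully stretched at the goal. Every Jacobian is singular there, so the theorems of \cite{Wu2021,Wu2023} do not apply even locally. Theorem~\ref{thm} still gives global convergence.

\section{CONCLUSIONS}

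For fully actuated manipulators with known analytic kinematics, and under Assumption~\ref{as-graph}, every reachable end-effector shape can be achieved globally by a smooth distributed law without communication. The law rejects steps and sinusoids of unknown amplitudes and frequencies, given a bound on their number, and it uses no dynamic model. Reducing the number of restarts and avoiding collisions during them are left open.

\end{document}
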